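\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\elr}{\eta_{\mathrm{eff}}}
\newcommand{\etau}{\tau_{\mathrm{eff}}}
\newcommand{\Finf}{F_{\mathrm{inf}}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\fn}[1]{\lVert #1\rVert_{\mathrm{F}}}

\title{Cooperative SGD Revisited:\\ A One-Step Proof of the Unified Convergence Bound}
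\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic, elastic and decentralized averaging all save communication in
distributed SGD by letting the local models disagree. The Cooperative SGD
theorem of Wang and Joshi bounds the cost of this disagreement for smooth
non-convex objectives. Its proof expands the disagreement over the whole
history of the algorithm and estimates the resulting multiple sums. This paper
proves the theorem by examining a single iteration. We add the squared
disagreement to the objective, with a scalar weight that drops by two at each
local update and is reset at each averaging step. One completed square then
gives an inequality that telescopes. The error bound is recovered with its
exact constants, under a weaker condition on the learning rate than the one in
the theorem, and its network factor turns out to be the mean of the weight.
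\end{abstract}

\section{Introduction}

When stochastic gradient descent (SGD) runs on many machines, exchanging models
can take longer than computing gradients. Workers therefore communicate only
once every $\tau$ iterations, or only with their neighbors, or through an
auxiliary model. \citet{wang2018} placed these strategies in one framework,
\emph{Cooperative SGD}. Their main theorem says that, compared with fully
synchronous SGD, the bound on the mean squared gradient norm grows by the
\emph{network error}
\begin{equation}\label{eq:neterr}
  \eta^2L^2\sigma^2\Big(\frac{1+\zeta^2}{1-\zeta^2}\,\tau-1\Big).
\end{equation}
Here $\eta$ is the learning rate, $L$ the smoothness constant, $\sigma^2$ the
gradient variance, and $\zeta$ the second largest eigenvalue magnitude of the
mixing matrix. This work gives a short and self-contained proof of that
theorem.

\paragraph{Analyses Based on Unrolling.}
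The difficulty lies in bounding the discrepancy between the local models, which
need not contract during local updates. \citet{wang2018} write the discrepancy
as a sum over all past gradients, group the terms by period, and split the sum
into a noise part and a drift part. The first part is handled by orthogonality
across time and the second by a trace inequality. Each then needs geometric
series and an exchange of nested sums. \citet{li2019} treat heterogeneous data
and arbitrary schedules through double and triple sums of contraction factors.
\citet{koloskova2020} also allow random topologies; they derive a recursion
over blocks of iterations and solve it in a separate lemma. These two analyses
are more general, but they do not give the constant in \eqref{eq:neterr}.

\paragraph{Analyses Based on Lyapunov Functions.}
Adding a multiple of the discrepancy to the objective is a standard device when
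every iteration mixes. The work closest to ours in method is that of
\citet{alghunaim2026}, who handles iterations that do not mix by a time-varying
quadratic norm taken from converse Lyapunov theory. That norm is defined by an
infinite series of matrix products, and it is applied to gradient tracking with
convex objectives. The principle of a time-varying weight is thus not ours. Our
observation is that for Cooperative SGD a scalar arithmetic progression
suffices, and that keeping its value at each step, in place of a uniform upper
bound, produces \eqref{eq:neterr} exactly.

\paragraph{Main Contributions.}
\begin{enumerate}
\item We prove Theorem~1 of \citet{wang2018} from two one-step inequalities
(Theorem~\ref{thm:main}). The first is the usual descent inequality, which we
prove again in full. The second takes three lines of calculation and replaces
the entire analysis of the discrepancy. The proof uses no powers of the mixing
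matrix, no correlations between different iterations, no series and no nested
sums.
\item The same proof allows the variance to grow with the gradient norm. It
also lowers the factor $5\tau^2/(1-\zeta)^2$ in the learning rate condition to
less than $4\tau^2/(1-\zeta^2)^2$.
\item The appendix of \citet{wang2018} contains a finer learning rate condition
than their theorem. So that nothing is lost, we recover and relax that
condition as well, by a separate short argument (Theorem~\ref{thm:fine}). This
argument is not needed for Theorem~\ref{thm:main}.
\end{enumerate}
Bounds that depend on the whole spectrum of the mixing matrix
\citep{takezawa2026} are a different refinement, which we do not pursue.

\section{Preliminaries}

\paragraph{Notation.}
The objective is $F:\mathbb{R}^d\to\mathbb{R}$, and $g(\x)$ denotes a
mini-batch gradient at $\x$. There are $m$ workers and $v\ge0$ auxiliary
variables, and $n=m+v$. We write $\one\in\mathbb{R}^n$ for the all-ones vector,
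$\I$ for the $n\times n$ identity, and $\J=\one\one^\top/n$. The Euclidean and
Frobenius norms are $\nm{\cdot}$ and $\fn{\cdot}$.

\paragraph{The Cooperative SGD Framework.}
At iteration $k\ge1$, the matrix $\X_k\in\mathbb{R}^{d\times n}$ holds the
worker models $\x_k^{(1)},\dots,\x_k^{(m)}$ followed by the auxiliary
variables. Only workers compute gradients, so
$\G_k=[g(\x_k^{(1)}),\dots,g(\x_k^{(m)}),\mathbf{0},\dots,\mathbf{0}]$. The
algorithm $\alg(\tau,\W,v)$ with learning rate $\eta>0$ is
\begin{equation}\label{eq:update}
  \X_{k+1}=(\X_k-\eta\G_k)\W_k,\qquad
  \W_k=\begin{cases}\W,&\text{if $\tau$ divides $k$},\\ \I,&\text{otherwise}.\end{cases}
\end{equation}

\section{Unified Convergence Analysis}

\subsection{Assumptions}

The hypotheses are those of \citet{wang2018}. Mini-batches are drawn
independently across workers and iterations, and the following hold.
\begin{enumerate}
\item (Smoothness): $\nabla F$ is $L$-Lipschitz.
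\item (Lower bound): $F\ge\Finf$.
\item (Unbiased gradients): $\E[g(\x)\mid\x]=\nabla F(\x)$.
\item (Variance): $\E[\nm{g(\x)-\nabla F(\x)}^2\mid\x]\le\beta\nm{\nabla F(\x)}^2+\sigma^2$,
with $\beta\ge0$.
\item (Mixing): $\W$ is symmetric, $\W\one=\one$, and the largest magnitude
$\zeta$ of its other $n-1$ eigenvalues is less than $1$.
\end{enumerate}

\subsection{Update Rules for the Averaged Model and the Discrepancy}

Define the averaged model, the discrepancy, the effective learning rate and the
effective period by
\[
  \uu_k=\frac{\X_k\one}{n},\qquad \D_k=\X_k(\I-\J),\qquad
  \elr=\frac{m}{m+v}\,\eta,\qquad \etau=\frac{1+\zeta^2}{1-\zeta^2}\,\tau .
\]
Assumption~5 gives $\W_k\J=\J\W_k=\J$, and hence
$\W_k(\I-\J)=\W_k-\J=(\I-\J)(\W_k-\J)$. Multiplying \eqref{eq:update} on the
right by $\one/n$ and by $\I-\J$ therefore yields
\begin{align}
  \uu_{k+1}&=\uu_k-\elr\,\bar g_k,\qquad\text{where }
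  \bar g_k=\frac1m\sum_{i=1}^m g(\x_k^{(i)}),\label{eq:avg}\\
  \D_{k+1}&=(\D_k-\eta\G_k)(\W_k-\J).\label{eq:disc}
\end{align}

\subsection{Main Results}

\begin{thm}[\textbf{Convergence of Cooperative SGD}]\label{thm:main}
Run $\alg(\tau,\W,v)$ from $\X_1=\uu_1\one^\top$ for $K$ iterations, where
$\tau$ divides $K$. Let Assumptions 1--5 hold. If $\beta=0$ and
\begin{equation}\label{eq:lrWJ}
  \elr L+5\elr^2L^2\Big[\Big(1+\frac vm\Big)\frac{\tau}{1-\zeta}\Big]^2\le1,
\end{equation}
then
\begin{equation}\label{eq:bound}
  \E\Big[\frac1K\sum_{k=1}^K\nm{\nabla F(\uu_k)}^2\Big]
  \le\frac{2[F(\uu_1)-\Finf]}{\elr K}+\frac{\elr L\sigma^2}{m}
  +\elr^2L^2\sigma^2\Big(\frac{1+\zeta^2}{1-\zeta^2}\,\tau-1\Big)\Big(1+\frac vm\Big)^2 .
\end{equation}
More generally, \eqref{eq:bound} holds for any $\beta\ge0$ whenever
\begin{equation}\label{eq:lr}
  \elr L\Big(1+\frac\beta m\Big)+\eta^2L^2\,q_1(q_1+1+\beta)\le1,
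  \qquad\text{where } q_1=\frac{2\tau}{1-\zeta^2}-2 .
\end{equation}
\end{thm}

The first assertion is Theorem~1 of \citet{wang2018}. Since
$\eta=\elr(1+v/m)$, the last term of \eqref{eq:bound} equals
$\eta^2L^2\sigma^2(\etau-1)$. The complete proof is in Appendices
\ref{app:prelim}--\ref{app:main}.

\paragraph{The sawtooth weight.}
The proof rests on the periodic sequence
\begin{equation}\label{eq:q}
  q_k=\frac{2\tau}{1-\zeta^2}-2r\qquad\text{for } k=j\tau+r,\quad 1\le r\le\tau .
\end{equation}
We give the squared discrepancy the weight $q_k+2$. In a local update the
weight falls by $2$. In an averaging step it is reset, but the squared
discrepancy shrinks by the factor $\zeta^2$, and the net effect is again a fall
by $2$. Thus every iteration releases two copies of the squared discrepancy.
One pays for evaluating gradients away from $\uu_k$, and the other absorbs a
cross term. The noise of iteration $k$ enters with weight $q_k$, whose mean is
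$\etau-1$.

\paragraph{Dependence on $\tau,\W$.}
To see where \eqref{eq:q} comes from, consider a unit of squared discrepancy
created at iteration $k$. In the worst case it persists for $\tau-r$ iterations
and is then multiplied by $\zeta^2$ once per period. Its total contribution is
$(\tau-r)+\tau\zeta^2/(1-\zeta^2)=q_k/2$. In this sense $q_k$ is a scalar
counterpart of the matrix weight of \citet{alghunaim2026}. The proof does not
use this interpretation.

\paragraph{Finite horizon result.}
Tuning the learning rate to $K$ gives the linear speedup found by
\citet{wang2018}.

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:main}, let $\beta=0$,
$\elr=\frac1L\sqrt{m/K}$ and $K\ge10m[(1+\frac vm)\frac{\tau}{1-\zeta}]^2$.
Then
\[
  \E\Big[\frac1K\sum_{k=1}^K\nm{\nabla F(\uu_k)}^2\Big]
  \le\frac{2L[F(\uu_1)-\Finf]+\sigma^2}{\sqrt{mK}}
  +\frac mK\Big(1+\frac vm\Big)^2(\etau-1)\sigma^2 .
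\]
\end{corollary}

Indeed, each term on the left of \eqref{eq:lrWJ} is then at most $1/2$, and the
display is \eqref{eq:bound} for this learning rate.

\paragraph{A finer learning rate condition.}
In their appendix, \citet{wang2018} obtain \eqref{eq:lrWJ} by simplifying the
sufficient condition
\begin{equation}\label{eq:lrapp}
  \elr L\Big(1+\frac\beta m\Big)+\eta^2L^2\Big[\frac{2\beta\tau}{1-\zeta^2}
  +\frac{\tau^2}{1-\zeta}\Big(\frac{2\zeta^2}{1+\zeta}+\frac{2\zeta}{1-\zeta}
  +\frac{\tau-1}{\tau}\Big)\Big]\le1 .
\end{equation}
For small $\zeta$, this can admit learning rates that \eqref{eq:lr} excludes.
The next result covers them too.

\begin{thm}[\textbf{Finer learning rate condition}]\label{thm:fine}
In the setting of Theorem~\ref{thm:main}, the bound \eqref{eq:bound} holds for
any $\beta\ge0$ whenever
\begin{equation}\label{eq:lrfine}
  \elr L\Big(1+\frac\beta m\Big)
  +\eta^2L^2\Big[\frac{2\beta\tau}{1-\zeta^2}+\etau(\etau-1)\Big]\le1 .
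\end{equation}
Moreover, \eqref{eq:lrapp} implies \eqref{eq:lrfine}.
\end{thm}

\section{Analyses of Existing Algorithms}

The bounds that \citet{wang2018} derive for individual algorithms follow by
substitution. We take $\beta=0$ and, as they do, use the update rule
\eqref{eq:update} throughout.

\paragraph{Elastic averaging $\alg(1,\W_\alpha,1)$.}
The method of \citet{zhang2015} has the mixing matrix
\[
  \W_\alpha=\begin{bmatrix}(1-\alpha)\I_m&\alpha\one_m\\ \alpha\one_m^\top&1-m\alpha\end{bmatrix}.
\]
Its eigenvalues are $1$, $1-(m+1)\alpha$, and $1-\alpha$ with multiplicity
$m-1$. Wang and Joshi's choice $\alpha=2/(m+2)$ gives $\zeta=m/(m+2)$. The
weight is then the constant $m^2/(2m+2)$, and the network error is
$\frac12\elr^2L^2\sigma^2(m+1)$.

\paragraph{Periodic averaging $\alg(\tau,\J,0)$.}
Here $\zeta=0$, and the weight counts down through $2\tau-2,\dots,2,0$. The
network error is $\eta^2L^2\sigma^2(\tau-1)$, and \eqref{eq:lrfine} reads
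$\eta L+\eta^2L^2\tau(\tau-1)\le1$.

\paragraph{Decentralized SGD $\alg(1,\W,0)$.}
The weight is the constant $2\zeta^2/(1-\zeta^2)$, so the network error is
$2\eta^2L^2\sigma^2\zeta^2/(1-\zeta^2)$. Conditions \eqref{eq:lr} and
\eqref{eq:lrfine} coincide in this case.

\section{Concluding Remarks}

The convergence theorem for Cooperative SGD follows from one inequality per
iteration. The period and the network enter only through a sawtooth weight,
whose maximum limits the learning rate and whose mean sets the error floor.
Theorem~\ref{thm:fine} adds that, for $\beta=0$, the algorithm
$\alg(\tau,\W,0)$ has the guarantee of periodic averaging with $\tau$ replaced
by $\etau$, in both the error bound and the learning rate condition. It would
be useful to find equally explicit weights for random communication schedules.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplemental Material}\end{center}

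\section{Proof Preliminaries}\label{app:prelim}

Let $\E_k$ denote expectation conditional on the mini-batches of all iterations
before $k$. Put
\[
  \Hh_k=\E_k\G_k=[\nabla F(\x_k^{(1)}),\dots,\nabla F(\x_k^{(m)}),\mathbf{0},\dots,\mathbf{0}],
  \qquad \delta_k=\frac{\E\fn{\D_k}^2}{m},\qquad h_k=\frac{\E\fn{\Hh_k}^2}{m}.
\]
By Assumptions 1 and 4 and induction, each $\X_k$ is square integrable, so all
expectations below are finite. The symmetric matrices $\I-\J$ and $\W-\J$ have
eigenvalues of magnitude at most $1$ and $\zeta$, respectively. Hence, for
every $\A\in\mathbb{R}^{d\times n}$,
\begin{equation}\label{eq:contract}
  \fn{\A(\I-\J)}\le\fn{\A},\qquad \fn{\A(\W-\J)}\le\zeta\fn{\A}.
\end{equation}

\section{A Supporting Lemma for Theorem 1}

The following descent inequality is standard. It appears in this form in
\citet{wang2018}; see also \citet{lian2017}.

\begin{lem}[\textbf{One step of the averaged model}]\label{lem:descent}
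For every $k\ge1$,
\[
  \E\nm{\nabla F(\uu_k)}^2\le\frac{2}{\elr}\E[F(\uu_k)-F(\uu_{k+1})]
  +\frac{\elr L\sigma^2}{m}+L^2\delta_k-\Big[1-\elr L\Big(1+\frac\beta m\Big)\Big]h_k .
\]
\end{lem}

\begin{proof}
Write $a_i=\nabla F(\x_k^{(i)})$ and $b=\nabla F(\uu_k)$. By \eqref{eq:avg},
smoothness and unbiasedness,
\[
  \frac{2}{\elr}\big[\E_kF(\uu_{k+1})-F(\uu_k)\big]
  \le-\frac2m\sum_{i=1}^m\langle a_i,b\rangle+\elr L\,\E_k\nm{\bar g_k}^2 .
\]
We have $-2\langle a_i,b\rangle=\nm{a_i-b}^2-\nm{a_i}^2-\nm{b}^2$ and
$\nm{a_i-b}\le L\nm{\x_k^{(i)}-\uu_k}$. As $\x_k^{(i)}-\uu_k$ is the $i$-th
column of $\D_k$,
\[
  -\frac2m\sum_{i=1}^m\langle a_i,b\rangle\le\frac{L^2\fn{\D_k}^2-\fn{\Hh_k}^2}{m}-\nm{b}^2 .
\]
The gradient errors of the workers are conditionally independent with mean
zero. So, by Jensen's inequality and Assumption~4,
\[
  \E_k\nm{\bar g_k}^2
  =\Big\lVert\frac1m\sum_{i=1}^ma_i\Big\rVert^2+\frac1{m^2}\sum_{i=1}^m\E_k\nm{g(\x_k^{(i)})-a_i}^2
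  \le\Big(1+\frac\beta m\Big)\frac{\fn{\Hh_k}^2}{m}+\frac{\sigma^2}{m}.
\]
Insert the last two displays into the first and take expectations.
\end{proof}

\section{Proof of Theorem 1: Convergence of Cooperative SGD}\label{app:main}

\subsection{Lemma}

By \eqref{eq:q}, over each period $q_k$ descends in steps of $2$ from
$q_1=\frac{2\tau}{1-\zeta^2}-2$ to $q_\tau=\frac{2\tau\zeta^2}{1-\zeta^2}\ge0$.
Its mean over a period is thus $(q_1+q_\tau)/2=\etau-1$, and
\begin{equation}\label{eq:qrec}
  q_k=\begin{cases}\zeta^2(q_{k+1}+2),&\text{if $\tau$ divides $k$},\\
  q_{k+1}+2,&\text{otherwise}.\end{cases}
\end{equation}

\begin{lem}[\textbf{One step of the discrepancy}]\label{lem:disc}
For every $k\ge1$,
\[
  (q_{k+1}+2)\delta_{k+1}\le(q_k+1)\delta_k+\eta^2q_k(q_k+1+\beta)h_k+\eta^2\sigma^2q_k .
\]
\end{lem}

\begin{proof}
We have
\begin{align*}
  (q_{k+1}+2)\delta_{k+1}
  &\le\frac{q_k}{m}\,\E\fn{\D_k-\eta\G_k}^2\\
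  &\le\frac{q_k}{m}\,\E\fn{\D_k-\eta\Hh_k}^2+\eta^2q_k(\beta h_k+\sigma^2)\\
  &\le(q_k+1)\delta_k+\eta^2q_k(q_k+1)h_k+\eta^2q_k(\beta h_k+\sigma^2).
\end{align*}
The first line combines \eqref{eq:disc}, \eqref{eq:contract} and
\eqref{eq:qrec}. The second uses $\E_k\G_k=\Hh_k$ and Assumption~4. The third
follows from the identity
\[
  q\fn{\A-\B}^2+\fn{\A+q\B}^2=(q+1)\fn{\A}^2+q(q+1)\fn{\B}^2
\]
with $q=q_k$, $\A=\D_k$ and $\B=\eta\Hh_k$.
\end{proof}

\subsection{Proof of Theorem 1}

Since $\eta=\elr(1+v/m)$ and
$q_1(q_1+1)<(q_1+2)^2=4\tau^2/(1-\zeta^2)^2\le5\tau^2/(1-\zeta)^2$, condition
\eqref{eq:lrWJ} implies \eqref{eq:lr} when $\beta=0$. So assume \eqref{eq:lr},
and define
\[
  V_k=\frac{2}{\elr}\E[F(\uu_k)-\Finf]+L^2(q_k+2)\delta_k\ \ge0 .
\]
Add $L^2$ times Lemma~\ref{lem:disc} to Lemma~\ref{lem:descent}. On the right,
the coefficient of $h_k$ is at most zero, by \eqref{eq:lr} and
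$0\le q_k\le q_1$. What remains is
\[
  \E\nm{\nabla F(\uu_k)}^2\le V_k-V_{k+1}+\frac{\elr L\sigma^2}{m}+\eta^2L^2\sigma^2q_k .
\]
Average over $k=1,\dots,K$. We have $V_{K+1}\ge0$, and
$V_1=2[F(\uu_1)-\Finf]/\elr$ because $\D_1=\mathbf{0}$. As $\tau$ divides $K$,
the mean of $q_k$ is $\etau-1$. This gives \eqref{eq:bound}. \qed

\section{Proof of Theorem 2: Finer Learning Rate Condition}

Here we compare $\D_k$ with $\D_{k-\tau}$. Contraction over a window of
iterations is a familiar tool \citep{nedic2017,koloskova2020}, and the split
into noise and drift is that of \citet{wang2018}. We sum over all positions of
the window, so that no recursion has to be solved.

\paragraph{Decomposition.}
Set $\D_k=\G_k=\Hh_k=\mathbf{0}$ for $k\le0$, so that \eqref{eq:disc} holds for
every integer $k$. Let $k=j\tau+r$ with $1\le r\le\tau$. Sums over $s$ will run
over the window $k-\tau\le s\le k-1$, in which $j\tau$ is the only multiple of
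$\tau$. Applying \eqref{eq:disc} $\tau$ times gives $\D_k=\A_k-\B_k$, with
\[
  \A_k=\D_{k-\tau}(\W-\J)-\eta\sum_s(\G_s-\Hh_s)\Pp_{s,k},\qquad
  \B_k=\eta\sum_s\Hh_s\Pp_{s,k}.
\]
Here $\Pp_{s,k}=\W-\J$ for $s\le j\tau$, and $\Pp_{s,k}=\I-\J$ for $s>j\tau$.
The squared operator norms of these $\tau$ matrices add up to at most
$c_k=\zeta^2(\tau-r+1)+r-1$. Over any $\tau$ consecutive values of $k$, the
mean of $c_k$ is
\[
  c=\frac{\zeta^2(\tau+1)+\tau-1}{2}=\frac{1-\zeta^2}{2}\,(\etau-1).
\]

\paragraph{Bounding $\A_k$ and $\B_k$.}
Since $\E_s[\G_s-\Hh_s]=\mathbf{0}$, the $\tau+1$ terms of $\A_k$ are
orthogonal in mean square. Using Assumption~4 for $\A_k$, and the triangle and
Cauchy--Schwarz inequalities for $\B_k$, we get
\[
  \frac{\E\fn{\A_k}^2}{m}\le\zeta^2\delta_{k-\tau}+\eta^2\sigma^2c_k+\eta^2\beta\sum_sh_s,
  \qquad \frac{\E\fn{\B_k}^2}{m}\le\eta^2c_k\sum_sh_s .
\]
Convexity gives
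$\theta\fn{\D_k}^2\le\fn{\A_k}^2+\frac{\theta}{1-\theta}\fn{\B_k}^2$ for
$0<\theta<1$. Take $\theta=(1+\zeta^2)/2$, so that
$\theta/(1-\theta)=\etau/\tau$. Then
\[
  \frac{1+\zeta^2}{2}\,\delta_k\le\zeta^2\delta_{k-\tau}+\eta^2\sigma^2c_k
  +\eta^2\Big(\beta+\frac{\etau}{\tau}c_k\Big)\sum_sh_s .
\]

\paragraph{Final result.}
Sum over $k=1,\dots,K$. We have
$\sum_{k=1}^K\delta_{k-\tau}\le\sum_{k=1}^K\delta_k$ and $\sum_{k=1}^Kc_k=Kc$.
Each $h_s$ occurs only for $k=s+1,\dots,s+\tau$, and the corresponding $c_k$
add up to $\tau c$. Therefore
\[
  \frac{1-\zeta^2}{2}\sum_{k=1}^K\delta_k\le\eta^2\sigma^2Kc+\eta^2(\beta\tau+\etau c)\sum_{k=1}^Kh_k,
\]
that is,
\[
  \sum_{k=1}^K\delta_k\le\eta^2\sigma^2K(\etau-1)
  +\eta^2\Big[\frac{2\beta\tau}{1-\zeta^2}+\etau(\etau-1)\Big]\sum_{k=1}^Kh_k .
\]
Insert this into the sum of Lemma~\ref{lem:descent} over $k=1,\dots,K$. By
\eqref{eq:lrfine}, the coefficient of $\sum_kh_k$ is at most zero, and dividing
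by $K$ gives \eqref{eq:bound}.

Finally, $1+\zeta^2\le1+\zeta$ gives $1\le\etau\le\tau/(1-\zeta)$. Hence
\[
  \etau(\etau-1)\le\frac{\tau}{1-\zeta}\Big(\frac{\tau}{1-\zeta}-1\Big)
  =\frac{\tau^2}{1-\zeta}\Big(\frac{\zeta}{1-\zeta}+\frac{\tau-1}{\tau}\Big),
\]
so \eqref{eq:lrapp} implies \eqref{eq:lrfine}. \qed

\end{document}
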